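# Minimax Observation Time for Topology Estimation in Passive Circuits at Thermal Equilibrium

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper asks how long the thermal noise of a passive linear circuit must be recorded before its wiring can be recovered. The circuit has $p$ nodes, may contain loops, has no undamped mode, and consists of unknown two-terminal impedances of any order at a common temperature. We assume that, at a known reference rate $s$, every edge has normalized admittance at least $\kappa$ and a quality factor of the circuit is at most $Q$. The sensors add noise of known spectrum and relative level at most $\nu$. For $\kappa,\delta\le 1/4$ and $Q\ge2$, we prove that the minimax recording time at error probability $\delta$ is of order $(Q+\nu^2)\log(p/\delta)/(s\kappa^2)$, provided that the maximum degree $d$ is at most $\kappa^{-1}\log(p/\delta)$. For larger $d$, the upper bound gains a term $(Q+\nu^2)d/(s\kappa)$. The estimator has cost quadratic in $p$, up to a logarithmic factor. Although the voltage processes need not be Markov on the circuit graph, a one-pole filter turns every snapshot of them into a Gaussian free field on that graph.**

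## I. Introduction

Every resistor generates thermal noise, and the wiring of a circuit carries this noise to all of its nodes. Suppose that we attach a voltmeter to each node of a large unknown network of resistors, inductors and capacitors, and simply record. Does the record determine the wiring? If so, how long must it be?

Tan and Willsky [1] raised the question of how much voltage data is needed to recover a circuit of impedances. They analyzed a simpler model, a tree of one-way filters, and showed under a normality assumption on coherence estimates that $O(\log^{1+\varepsilon}p)$ samples suffice. Their method uses the fact that the node processes of this model are Markov on the tree. In a circuit, however, each branch loads both of its ends and there may be loops. Even for an RC ladder, the conditional independence graph of the thermal voltages is complete (Section III).

We answer the circuit question for thermal excitation at a common temperature. The paper makes two contributions. The first is structural. After a one-pole low-pass filter with rate $s$, the inverse covariance of the voltages at a single instant is exactly the admittance matrix at the *real* point $s$. Its support is therefore the circuit graph, whatever the impedances are. We also show that no other magnitude response always produces the correct support.

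The second contribution is a minimax theorem. Given bounds $\kappa$, $Q$ and $\nu$ on edge strength, quality factor and calibrated sensor noise, and for degrees up to $\kappa^{-1}\log(p/\delta)$, the necessary and sufficient recording time is
$$\Theta\left(\frac{Q+\nu^2}{s\kappa^2}\log\frac p\delta\right).$$
The order of the impedances, their internal delays and the condition number of the network do not appear. The bound $Q$ can be verified one component at a time.

Earlier, Materassi and Innocenti [2] and Talukdar et al. [3] gave consistent methods for trees and for networks with loops, respectively. The closest finite-sample results concern constant edge weights. Doddi et al. [4] treat first-order dynamics with independent colored inputs, and their bound depends on the extreme eigenvalues of the spectrum and on a geometric decay rate for correlations. Bento et al. [5] treat first-order diffusions and Rayas et al. [6] treat a static Laplacian with known input spectrum, both under incoherence conditions. These excitation models, like that of [1], differ from ours, and our theorem does not contain theirs. We know of no earlier minimax result for networks of general impedances.

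The physical ingredients are classical. The thermal noise spectrum is due to Nyquist [7] and Twiss [8], and noise interferometry [9] uses the link between correlations and response functions. Covariances were related to graph Laplacians in [10], [11]. Corbett et al. [12] use thermal noise with controlled heating to find conductances. On the statistical side, Kelner et al. [13] learn Gaussian free fields from independent samples without condition number bounds. We borrow their effective resistance bound and their idea of grading candidate neighborhoods by the number of errors. Our selection rule is forward-backward regression [14], [15], which we analyze for a single dependent record. The lower bound hides one edge in an unknown location, as in [16].

## II. Preliminaries and System Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $\mathcal V=\{1,\dots,p\}$, and let $\partial i$ be the set of neighbors of $i$. An extra node $0$ is the ground. A *branch* $e$ is an edge $\{i,j\}\in\mathcal E$ or a ground connection $\{i,0\}$. In terms of the standard basis, its incidence vector $b_e$ is $\mathbf e_i-\mathbf e_j$ or $\mathbf e_i$, respectively.

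Each branch has a *positive real* admittance $y_e(z)$. That is, $y_e$ is analytic with nonnegative real part on $\operatorname{Re}z>0$, and real for real $z$. Ground admittances may vanish. The admittance and impedance matrices are
$$Y(z):=\sum_e y_e(z)\,b_eb_e^T,\qquad Z(z):=Y(z)^{-1}.\tag{1}$$
We assume throughout that there is *no undamped mode*, by which we mean that $Z$ exists and is bounded on $\operatorname{Re}z>0$. An arbitrarily small leakage conductance from each node to ground ensures this. The size of the bound is never used.

Write $\iota=\sqrt{-1}$. Statements about $z=\iota\omega$ refer to boundary values at almost every $\omega$. By Nyquist's law, each branch has in parallel an independent zero-mean stationary Gaussian current source, with power spectral density (PSD) equal to its temperature times $\operatorname{Re}y_e(\iota\omega)$. Unless stated otherwise, all temperatures equal $1$ in these units. The vector $X$ of node voltages then has PSD
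$$\Phi(\omega)=Z(\operatorname{Re}Y)Z^*=\tfrac12(Z+Z^*)=\operatorname{Re}Z(\iota\omega).\tag{2}$$
We observe one sample path of $\tilde X=X+W$ on $[0,T]$. The sensor noises $W_i$ are zero-mean stationary Gaussian processes with known PSDs $\Psi_i$, independent of each other and of $X$. White components are allowed, so the path is accessed through its integrals against functions in $L^2[0,T]$.

Fix a known rate $s>0$. We make three quantitative assumptions.

- **(A1) Edge strength.** $y_{ij}(s)\ge\kappa\sqrt{Y_{ii}(s)Y_{jj}(s)}$ for every $\{i,j\}\in\mathcal E$.
- **(A2) Quality factor.** $\operatorname{Re}Z(\iota\omega)\preceq Q(1+\omega^2/s^2)Z(s)$.
- **(A3) Sensor noise.** $\Psi_i(\omega)\le\nu/Y_{ii}(s)$ for every $i$.

We say that (A2) holds in *flat form* if it holds without the factor $1+\omega^2/s^2$. Although (A2) concerns the whole network, it follows from local conditions.

*Lemma 2.1 (Local Loss Conditions):*

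(a) If every branch satisfies $y_e(s)\le Q(1+\omega^2/s^2)\operatorname{Re}y_e(\iota\omega)$, then (A2) holds. A two-terminal network of components that satisfy this inequality also satisfies it.

(b) If $\operatorname{Re}y_{i0}(\iota\omega)\ge2Y_{ii}(s)/Q$ for every $i$, then (A2) holds in flat form, even if all edges are lossless.

All proofs are in the Appendix. In (a), a resistor has $Q=1$, an inductor with series resistance has $Q\le1+sL/R$, and a capacitor with parallel resistance has $Q=1+sRC$. Up to the added $1$, these are the usual quality factors at angular frequency $s$. The admittance $2+e^{-\tau z}$ has $Q\le3$ for every delay $\tau$.

Assumption (A1) forces every degree to be at most $\kappa^{-2}$ (Appendix A). For $1\le d\le\kappa^{-2}$, let $\mathfrak C$ be the class of circuits and sensors that satisfy (A1)–(A3) and have maximum degree at most $d$. Our object of study is
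$$T(p,\delta):=\inf\Big\{T:\ \text{some estimator has }\mathbb P(\hat{\mathcal G}=\mathcal G)\ge1-\delta\text{ throughout }\mathfrak C\Big\}.\tag{3}$$

## III. An Algorithm to Estimate the Circuit Topology Via Low-Pass Filtering

We first explain why conditional independence between processes does not reveal the wiring. Take a connected resistor network with conductance matrix $G\succ0$, and put a unit capacitor between each node and ground. Then $Y=G+zI$ and
$$\Phi(\omega)^{-1}=G+\omega^2G^{-1}.$$
All entries of $G^{-1}$ are positive, so no entry of $\Phi^{-1}$ vanishes identically. The conditional independence graph [17] is thus complete, even when $\mathcal G$ is a path. The sparsity returns when frequencies are averaged with the right weight.

*Lemma 3.1 (Filtered Thermal Noise Is a Free Field):* Pass each coordinate of $X$ through the filter $\sqrt{2s}/(s+z)$. At any fixed time, the stationary output has covariance
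$$\Sigma:=\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\omega^2}\operatorname{Re}Z(\iota\omega)\,d\omega=Y(s)^{-1}.\tag{4}$$
In particular, for $i\neq j$, the entry $(\Sigma^{-1})_{ij}$ equals $-y_{ij}(s)$ on edges and zero on non-edges.

The choice of filter is forced.

*Proposition 3.2 (Uniqueness of the Filter):* Let $H$ be the frequency response of a nonzero real square-integrable filter, applied at every node. Suppose that for every RC circuit on the path $1-2-3$, the inverse covariance of the filtered voltages has a zero $(1,3)$ entry. Then $|H(\omega)|^2=c/(s^2+\omega^2)$ almost everywhere, for some $c,s>0$.

For disjoint sets $A$ and $B$, write $\Sigma_{A|B}:=\Sigma_{AA}-\Sigma_{AB}\Sigma_{BB}^{-1}\Sigma_{BA}$. Given an estimate $\hat\Sigma$, let $\hat\rho_{ij|S}$ be the correlation coefficient of the $2\times2$ matrix $\hat\Sigma_{\{i,j\}|S}$. The algorithm has four steps.

1) Filter the record:
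$$U(t):=\sqrt{2s}\int_0^te^{-s(t-\tau)}\tilde X(\tau)\,d\tau.$$

2) Average, and subtract the contribution of the sensors:
$$\hat\Sigma:=\frac1T\int_0^TU(t)U(t)^Tdt-\operatorname{diag}\left(\frac1\pi\int_{\mathbb R}\frac{s\,\Psi_i(\omega)}{s^2+\omega^2}d\omega\right).\tag{5}$$

3) For each node $i$, start from $S=\emptyset$ and repeat the following.
   - If some $l\in S$ has $\hat\rho_{il|S\setminus\{l\}}^2<\kappa^2/32$, delete one such $l$.
   - Otherwise, if the largest $\hat\rho^2_{ij|S}$ over $j\notin S\cup\{i\}$ is at least $\kappa^2/16$, add a maximizing $j$.
   - Otherwise, stop and set $S_i:=S$.

4) Output the graph $\hat{\mathcal G}$ that joins each $i$ to the members of $S_i$.

The algorithm declares failure if a principal submatrix of $\hat\Sigma$ that it needs is not positive definite. It does not use $Q$, $d$ or any model of the impedances.

*Proposition 3.3 (Computational Complexity):* Under the conditions of Theorem 4.1(a) below, with probability at least $1-\delta$ the output is correct and Step 3 uses $O(p^2\kappa^{-6}\log(2/\kappa))$ arithmetic operations.

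When Step 2 is carried out with $N$ samples, as in Theorem 4.2(a), it costs $O(p^2N)$ operations.

## IV. Sample Complexity and Proof Outline

From now on $p\ge2$, $0<\kappa,\delta\le1/4$, $Q\ge2$ and $\nu\ge0$. We abbreviate
$$\Lambda:=\log(p/\delta),\qquad K:=Q+\nu^2.$$
Numerical constants have not been optimized.

### A. Minimax Observation Time

*Theorem 4.1 (Observation Time):* There is a universal constant $c_1$ for which the following hold.

(a) For every member of $\mathfrak C$, the algorithm returns $\mathcal G$ with probability at least $1-\delta$ whenever
$$sT\ge c_1K\left(\frac{\Lambda}{\kappa^2}+\frac d\kappa\right).\tag{6}$$

(b) Any estimator that succeeds with probability at least $1-\delta$ throughout $\mathfrak C$ needs
$$sT\ge\frac{K\Lambda}{600\,\kappa^2}.\tag{7}$$
This remains true for the RC circuits in $\mathfrak C$ that satisfy (A2) in flat form.

Consequently, if $d\le\Lambda/\kappa$, then
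$$T(p,\delta)=\Theta\left(\frac{Q+\nu^2}{s\kappa^2}\log\frac p\delta\right).\tag{8}$$

Since $d\le\kappa^{-2}$, the degree restriction in (8) holds automatically once $\Lambda\ge1/\kappa$. Letting $Q\to\infty$ in (7) shows that some loss assumption is necessary, even with perfect sensors and continuous observation.

The next result covers sampling, uncalibrated sensors and unequal temperatures.

*Theorem 4.2 (Variants):* With $c_1$ large enough, the following hold under (A1)–(A3) and the degree bound $d$.

(a) Suppose that (A2) holds in flat form. In (5), the time average may be replaced by the average over the $N$ samples $U(1/s),\dots,U(N/s)$. Both parts of Theorem 4.1 then hold with $N$ in place of $sT$.

(b) Suppose that each node has two independent sensors whose PSDs satisfy (A3) but are unknown. Let $U^a$ and $U^b$ be the two filtered records. Theorem 4.1(a) holds with $\hat\Sigma$ equal to the symmetric part of $T^{-1}\int_0^TU^a(U^b)^Tdt$.

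(c) Theorem 4.1(a) holds if the branches have unknown temperatures in $[1-\theta,1+\theta]$, where $\theta\le\kappa/1000$. If instead two temperatures may have ratio $2/(1-\kappa)$, the graph is not identifiable, even from an infinite record.

### B. Proof Outline

Three lemmas give the upper bound and a fourth gives the lower bound. All errors are measured relative to $\Sigma$, which is why no condition number enters. The first lemma shows that the record is worth about $sT/K$ independent samples in each fixed direction.

*Lemma 4.3 (Concentration in One Direction):* Let the temperatures lie in $[1-\theta,1+\theta]$ with $0\le\theta\le1$, and put $n:=sT/(400K)$. For all $v\in\mathbb R^p$ and $0<\varepsilon\le1$,
$$\mathbb P\big(|v^T(\hat\Sigma-\Sigma)v|>(\varepsilon+\theta)\,v^T\Sigma v\big)\le12e^{-n\varepsilon^2}.\tag{9}$$

Requiring error $O(\kappa)$ for all candidate neighborhoods would cost an extra factor in the union bound. We instead allow larger errors for candidates that are farther from the truth. Write $\hat P\approx_\varepsilon P$ if $(1+\varepsilon)^{-1}P\preceq\hat P\preceq(1+\varepsilon)P$.

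A candidate $S$ for $\partial i$ is described by its missing nodes $M:=\partial i\setminus S$ and its false nodes $F:=S\setminus\partial i$. Put
$$A:=\{i\}\cup M\cup F,\qquad B:=\partial i\setminus M,\qquad\varepsilon_A:=\kappa\sqrt{|A|}/100.\tag{10}$$
Call $\hat\Sigma$ *accurate* if, for all $(i,M,F)$ with $|F|\le65/\kappa^2$, its principal submatrix on $A\cup B$ is positive definite and
$$\hat\Sigma_{A|B}\approx_{\varepsilon_A}\Sigma_{A|B}.\tag{11}$$
For these triples, $|A|\le67/\kappa^2$ and $\varepsilon_A<0.1$.

*Lemma 4.4 (Accuracy of Conditional Covariances):* If a random symmetric matrix $\hat\Sigma$ satisfies (9) with $\theta\le\kappa/1000$ and $n\ge10^7(\Lambda/\kappa^2+d/\kappa)$, then it is accurate with probability at least $1-\delta$.

The next lemma is deterministic. It uses the sign pattern of $Y(s)$, which comes from passivity.

*Lemma 4.5 (No False Stopping Point):* If $\hat\Sigma$ is accurate, then for each $i$, Step 3 stops at $S_i=\partial i$. It makes at most $140\kappa^{-2}\log(2/\kappa)$ moves, and $|S|\le66/\kappa^2$ throughout.

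For the converse, we need an edge that is invisible at high frequencies. Otherwise an arbitrarily short noiseless record could reveal it. A capacitor in parallel with a suitably matched resistor has this property.

*Lemma 4.6 (A Well-Hidden Edge):* There are two families of RC circuits in $\mathfrak C$, both satisfying (A2) in flat form. Each family has fixed sensor PSDs and consists of an edgeless circuit and, for every pair $e$ of nodes, a circuit whose only edge is $e$. The laws $\mathbb P_0$ and $\mathbb P_e$ of their records satisfy
$$D(\mathbb P_e\|\mathbb P_0)\le\frac{16\kappa^2}9\left(1+\frac{2sT}Q\right)\tag{12}$$
in the first family and, when $\nu>0$,
$$D(\mathbb P_e\|\mathbb P_0)\le88\,\kappa^2sT/\nu^2\tag{13}$$
in the second.

Lemmas 4.3–4.5 give Theorem 4.1(a). A change of measure turns Lemma 4.6 into Theorem 4.1(b).

## V. Conclusion

Under (A1)–(A3), the wiring of a passive circuit at thermal equilibrium can be recovered efficiently from a record whose length is logarithmic in the number of nodes. For $d\le\Lambda/\kappa$, the dependence on size, confidence, edge strength, quality factor and sensor noise is optimal up to a universal constant. Three questions remain. We do not know whether the term $d/\kappa$ is needed for larger degrees. The largest tolerable spread of temperatures lies somewhere between the two values in Theorem 4.2(c). Finally, mutual inductances can destroy the sign pattern used in Lemma 4.5, and they are not covered here.

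## Appendix

### A. Matrix Facts

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Since $y_e(s)\ge0$ and $Y(s)$ is invertible, (1) shows that $Y(s)$ is Stieltjes. We use four facts.

**(F1)** Principal submatrices and Schur complements of a Stieltjes matrix are Stieltjes, and its inverse is entrywise nonnegative [18].

**(F2)** A Stieltjes matrix satisfies $P\preceq2\operatorname{diag}P$. Indeed, $v^T(2\operatorname{diag}P-P)v\ge|v|^TP|v|\ge0$, where $|v|$ is taken entrywise.

**(F3)** If $R$ has unit diagonal and $0\preceq R\preceq cI$, then $\sum_{l\ne i}R_{il}^2\le c-1$. This is the $(i,i)$ entry of $R^2\preceq cR$.

**(F4)** Between positive definite matrices, the relation $\hat P\approx_\varepsilon P$ is preserved by inversion, invertible congruence and passage to principal submatrices, hence also by Schur complements. It implies $|u^T(\hat P-P)v|\le\varepsilon(u^TPu)^{1/2}(v^TPv)^{1/2}$.

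Applying (F2) and (F3) to $Y(s)$ rescaled to unit diagonal, and using (A1), gives $|\partial i|\le\kappa^{-2}$.

### B. Proofs of Lemmas 2.1 and 3.1 and Proposition 3.2

*Proof of Lemma 2.1.* Write $Y(\iota\omega)=Y_1+\iota Y_2$ with $Y_1,Y_2$ real symmetric. If $Y_1\succ0$, then (2) gives
$$(\operatorname{Re}Z)^{-1}=Y^*Y_1^{-1}Y=Y_1+Y_2Y_1^{-1}Y_2\succeq Y_1.$$
In case (a), summing over branches gives $Y_1\succeq Y(s)/[Q(1+\omega^2/s^2)]$. In case (b), $Y_1\succeq2\operatorname{diag}Y(s)/Q\succeq Y(s)/Q$ by (F2). Inverting proves the two forms of (A2).

For the remaining claim, drive the two-terminal network with unit voltage at frequency $\omega$, and let $v_c$ be the voltage across component $c$. Its admittance $y$ obeys the power balance $\operatorname{Re}y(\iota\omega)=\sum_c\operatorname{Re}y_c(\iota\omega)|v_c|^2$. Dirichlet's principle for the conductances $y_c(s)$ gives $\sum_cy_c(s)|v_c|^2\ge y(s)$. The claim follows. ∎

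*Proof of Lemma 3.1.* The filter has squared magnitude $2s/(s^2+\omega^2)$, so by (2) the output covariance is the integral in (4). The entries of $Z$ are bounded and analytic in the right half-plane. By Poisson's formula, the integral equals $\operatorname{Re}Z(s)=Z(s)$. ∎

*Proof of Proposition 3.2.* For $Y=G+zI$, the filtered covariance is $f(G)$, where
$$f(\lambda):=\frac1{2\pi}\int_{\mathbb R}|H(\omega)|^2\frac{\lambda}{\lambda^2+\omega^2}d\omega$$
is positive and smooth on $(0,\infty)$. Let $g:=1/f$. Take $G=\lambda I+tL$ with $\lambda,t>0$, where $L$ is the Laplacian of the path. The eigenvalues of $G$ are $\lambda$, $\lambda+t$ and $\lambda+3t$.

Replacing $g$ by its quadratic interpolant at these points shows that $g(G)_{13}$ is $t^2$ times the second divided difference of $g$ there. This vanishes by hypothesis, and letting $t\to0$ gives $g''(\lambda)=0$. Hence $f(\lambda)=1/(\alpha+\beta\lambda)$.

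By dominated convergence, $\lambda f(\lambda)$ tends to $0$ as $\lambda\to0$ and to a finite positive limit as $\lambda\to\infty$. Therefore $\alpha,\beta>0$. With $s=\alpha/\beta$, Lemma 3.1 shows that the weight $2s/[\beta(s^2+\omega^2)]$ produces the same $f$. Finally, $f(\lambda)/\lambda$ is a Stieltjes transform in the variable $\omega^2$, so it determines the even function $|H|^2$ almost everywhere. ∎

### C. Proof of Lemma 4.3

Normalize so that $v^T\Sigma v=1$. Let $\bar u$ be the stationary output of the filter with input $v^T\tilde X$, and let $u:=v^TU$. Then
$$u(t)=\bar u(t)-\bar u(0)g(t),\qquad g(t):=e^{-st}.\tag{14}$$
Write the PSD of $\bar u$ as $\psi=\psi_X+\psi_W$ and its variance as $m=m_X+m_W$, separating circuit and sensors.

The temperature bounds give $(1-\theta)\operatorname{Re}Z\preceq\Phi\preceq(1+\theta)\operatorname{Re}Z$. By (4) and (A2), $|m_X-1|\le\theta$ and $\psi_X\le4Q/s$. By (A3) and (F2),
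$$\operatorname{diag}(\Psi_i)\preceq\nu(\operatorname{diag}Y(s))^{-1}\preceq2\nu\Sigma,$$
so $m_W\le2\nu$ and $\psi_W\le4\nu/s$. Since $Q+\nu\le2K$, we obtain
$$m\le4K,\qquad\sup\psi\le\frac{8K}s,\qquad\frac1{2\pi}\int\psi^2\le2\left(\frac{4Q}sm_X+\frac{4\nu}sm_W\right)\le\frac{16K}s.\tag{15}$$

By the Karhunen–Loève expansion, $T^{-1}\int_0^T\bar u^2=\sum_k\lambda_k\zeta_k^2$, with independent standard Gaussian $\zeta_k$. The $\lambda_k$ are the eigenvalues of $T^{-1}$ times the covariance operator of $\bar u$ on $L^2[0,T]$. They sum to $m$, and Plancherel's theorem with (15) gives
$$\|\lambda\|_\infty\le\frac{8K}{sT},\qquad\|\lambda\|_2^2\le\frac{16K}{sT}.$$
The inequality of [19, Lemma 1] states that, with probability at least $1-2e^{-h}$,
$$\Big|\sum_k\lambda_k(\zeta_k^2-1)\Big|\le2\|\lambda\|_2\sqrt h+2\|\lambda\|_\infty h.$$
It extends to summable $\lambda$ by taking limits.

It remains to bound the start-up term in (14). In $L^2[0,T]$ we have $\|g\|^2\le1/(2s)$. The Gaussian variables $\bar u(0)$ and $\langle\bar u,g\rangle$ thus have variances at most $4K$ and $4K/s^2$. With probability at least $1-4e^{-h}$, their squares are at most $8Kh$ and $8Kh/s^2$. In that case
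$$\big|\|u\|^2-\|\bar u\|^2\big|\le2|\bar u(0)||\langle\bar u,g\rangle|+\bar u(0)^2\|g\|^2\le20Kh/s.$$
Take $h=n\varepsilon^2$. With probability at least $1-6e^{-n\varepsilon^2}$,
$$\left|\frac1T\int_0^Tu^2-m\right|\le8\sqrt{\frac{Kh}{sT}}+36\frac{Kh}{sT}=0.4\varepsilon+0.09\varepsilon^2\le\frac\varepsilon2.\tag{16}$$
Since $v^T\hat\Sigma v=T^{-1}\int_0^Tu^2-m_W$ and $|m_X-1|\le\theta$, this proves (9). ∎

### D. Proof of Lemma 4.4

Give $\mathbb R^p$ the inner product defined by $\Sigma$, with norm $\|\cdot\|_\Sigma$. For a subspace $L$, let $\Delta(L)$ be the supremum of $|v^T(\hat\Sigma-\Sigma)v|$ over its unit vectors. The unit sphere of $L$ has a $1/4$-net with at most $9^{\dim L}$ points, and $\Delta(L)$ is at most twice the maximum over this net [20, Ch. 4]. Hence (9) gives
$$\mathbb P\big(\Delta(L)>2\varepsilon+2\theta\big)\le12\cdot9^{\dim L}e^{-n\varepsilon^2},\qquad 0<\varepsilon\le 1.\tag{17}$$

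Fix a triple $(i,M,F)$ with $|F|\le65/\kappa^2$, and put $r:=|A|$. Let $L_2$ consist of the vectors supported on $A\cup B$. Let $L_1$ be the $\Sigma$-orthogonal complement, within $L_2$, of the vectors supported on $B$. Then $\dim L_1=r$ and $\dim L_2\le r+d$. Write $\Delta_k:=\Delta(L_k)$. By (17), except with probability $24\cdot9^re^{-6r\Lambda}$,
$$\Delta_1\le2\sqrt{\frac{6r\Lambda}n}+2\theta,\qquad\Delta_2\le2\sqrt{\frac{6r\Lambda+3d}n}+2\theta.\tag{18}$$
Both square roots are below $1$, as (17) requires.

There are at most $p^r$ triples with $|A|=r$, and $9p\le e^{3\Lambda}$. So (18) holds for all triples, except with probability at most $24\sum_{r\ge1}(\delta/p)^{3r}\le\delta$. On this event, using $\kappa\sqrt r\le9$,
$$\Delta_1+2\Delta_2^2\le\kappa\sqrt r\left(2\sqrt{\frac6{10^7}}+\frac2{10^3}+\frac{16\cdot57}{10^7}+\frac{16}{10^6}\right)\le\frac{\varepsilon_A}2.\tag{19}$$
In particular $\Delta_2\le1/2$, so $\hat\Sigma$ is positive definite on $A\cup B$.

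For $a\in\mathbb R^A$, let $v$ be the element of $L_1$ that agrees with $a$ on $A$. Then
$$a^T\Sigma_{A|B}a=\|v\|_\Sigma^2,\qquad a^T\hat\Sigma_{A|B}a=\min_w\,(v+w)^T\hat\Sigma(v+w),$$
where $w$ ranges over vectors supported on $B$. The choice $w=0$ bounds the minimum above by $(1+\Delta_1)\|v\|_\Sigma^2$. Since $v^T\Sigma w=0$, every $w$ gives at least
$$(1-\Delta_1)\|v\|_\Sigma^2-2\Delta_2\|v\|_\Sigma\|w\|_\Sigma+\tfrac12\|w\|_\Sigma^2\ge(1-\Delta_1-2\Delta_2^2)\|v\|_\Sigma^2.$$
Together with (19) and $1-\varepsilon_A/2\ge(1+\varepsilon_A)^{-1}$, this gives (11). ∎

### E. Proof of Lemma 4.5

Fix $i$ and a candidate $S=B\cup F$ with $|F|\le65/\kappa^2$. Put $k:=|M|$, $\varepsilon:=\varepsilon_A<0.1$ and $J:=\{i\}\cup F$. Define
$$P:=(\Sigma_{A|B})^{-1},\qquad\Gamma:=\Sigma_{(\{i\}\cup M)|S},\qquad\Pi:=(\Sigma_{J|B})^{-1},$$
and define $\hat\Gamma$ and $\hat\Pi$ from $\hat\Sigma$ in the same way. Then $\Gamma^{-1}$ is the principal submatrix of $P$ on $\{i\}\cup M$, and $\Pi$ is the Schur complement of $P$ that eliminates $M$. By (F4), $\hat\Gamma\approx_\varepsilon\Gamma$ and $\hat\Pi\approx_\varepsilon\Pi$. For $j\in M$ and $l\in F$, the statistics of Step 3 are
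$$\hat\rho_{ij|S}^2=\frac{\hat\Gamma_{ij}^2}{\hat\Gamma_{ii}\hat\Gamma_{jj}},\qquad\hat\rho^2_{il|S\setminus\{l\}}=\frac{\hat\Pi_{il}^2}{\hat\Pi_{ii}\hat\Pi_{ll}}.\tag{20}$$

The matrix $P$ is obtained from $Y(s)$ by eliminating the nodes outside $A\cup B$ and then restricting to $A$. By (F1), $P$, $\Gamma^{-1}$ and $\Pi$ are Stieltjes. No eliminated node is adjacent to $i$, so the elimination leaves row $i$ unchanged. It can only decrease the other diagonal entries.

Rescale the coordinates so that $P$ has unit diagonal. This affects neither (11) nor (20). By (A1) and (F2),
$$\beta_j:=-P_{ij}\ge\kappa\ \ (j\in M),\qquad P_{il}=0\ \ (l\in F),\qquad P\preceq2I.$$

*1) The candidates stay small.* By (F2),
$$\hat\Pi\preceq2(1+\varepsilon)\operatorname{diag}\Pi\preceq2(1+\varepsilon)^2\operatorname{diag}\hat\Pi\preceq3\operatorname{diag}\hat\Pi.$$
So (F3) gives $\sum_{l\in F}\hat\rho^2_{il|S\setminus\{l\}}\le2$. If no deletion is available, then $|F|\le64/\kappa^2$. Additions are tested only in that case. By induction, every set visited or tested has $|F|\le65/\kappa^2$ and $|S|\le66/\kappa^2$. In particular, failure is never declared.

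*2) Missing nodes at a stopping point.* Suppose that Step 3 stops at $S$. Put $\xi:=\beta^T\Gamma_{MM}\beta$ and $x:=\xi/(1+\xi)$. Row $i$ of $\Gamma^{-1}\Gamma=I$ gives
$$\Gamma_{Mi}=\Gamma_{MM}\beta,\qquad\Gamma_{ii}=1+\xi.$$
The entries of $\Gamma$ are nonnegative and $\Gamma_{jj}\ge1/P_{jj}=1$. Therefore
$$\xi\ge\sum_{j\in M}\beta_j^2\Gamma_{jj}\ge k\kappa^2.$$
The degree bound also gives $k\kappa^2\le1$, so $k\kappa^2\le\min(\xi,1)\le2x$.

No $j\in M$ can be added. By (F4), (20) and the Cauchy–Schwarz inequality,
$$\xi-\varepsilon\sqrt{\xi(1+\xi)}\le\beta^T\hat\Gamma_{Mi}\le\frac{1.1\kappa}4\sqrt{1+\xi}\sum_{j\in M}\beta_j\sqrt{\Gamma_{jj}}\le\frac{1.1\kappa}4\sqrt{k\xi(1+\xi)}.$$
If $k>0$, divide by $\sqrt{\xi(1+\xi)}$ to get $\sqrt x-\varepsilon\le0.275\sqrt{2x}\le\sqrt x/2$. Hence
$$x\le4\varepsilon^2,\qquad k\le8\varepsilon^2/\kappa^2.\tag{21}$$
These bounds are trivial if $k=0$.

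*3) False nodes at a stopping point.* Write $\Pi=P_{JJ}-\Omega$, where $\Omega:=P_{JM}P_{MM}^{-1}P_{MJ}$. Then $0\preceq\Omega\preceq P_{JJ}\preceq2I$ and $\Omega$ has rank at most $k$, so its trace is at most $2k$. Thus all but at most $4k$ members of $F$ belong to
$$F_0:=\{l\in F:\Pi_{ll}\ge1/2\}.$$
Moreover $\Pi_{ii}=1/\Gamma_{ii}=1-x$, so $\Omega_{ii}=x$. Since $\Pi_{Fi}=-\Omega_{Fi}$,
$$\|\Pi_{Fi}\|_2^2\le(\Omega^2)_{ii}\le2x\le8\varepsilon^2.$$
By (F4), $\Pi\preceq2I$ and $\Pi_{ii}\le1$, we have $\|\hat\Pi_{Fi}-\Pi_{Fi}\|_2\le\sqrt2\,\varepsilon$. It follows that $\|\hat\Pi_{Fi}\|_2^2\le18\varepsilon^2$.

No $l\in F_0$ can be deleted, and $x\le0.04$. Hence
$$\hat\Pi_{il}^2\ge\frac{\kappa^2}{32}\cdot\frac{1-x}{2(1+\varepsilon)^2}\ge\frac{\kappa^2}{81}\qquad(l\in F_0),$$
which gives $|F_0|\le1458\varepsilon^2/\kappa^2$. Combining this with (21) and (10),
$$k+|F|\le5k+|F_0|\le1500\,\varepsilon^2/\kappa^2=0.15\,(k+|F|+1).$$
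The integer $k+|F|$ must be zero, so $S=\partial i$.

*4) The number of moves.* Return to the original coordinates and define
$$\mathcal L(S):=\log\hat\Sigma_{i|S}+\tfrac3{64}\kappa^2|S|.$$
Recall that $\hat\Sigma_{i|S\cup\{j\}}=(1-\hat\rho^2_{ij|S})\hat\Sigma_{i|S}$. An addition therefore lowers $\mathcal L$ by at least $\kappa^2/64$. A deletion lowers it by at least $3\kappa^2/64-\kappa^2/31\ge\kappa^2/70$. On every visited set, accuracy gives
$$\hat\Sigma_{i|S}\ge\frac{\Sigma_{i|S}}{1.1}\ge\frac1{1.1\,Y_{ii}(s)}.$$

We claim that $\hat\Sigma_{i|S}\le1.1/(\kappa^2Y_{ii}(s))$ after the first move. If $\partial i$ is empty, this follows from $\Sigma_{ii}=1/Y_{ii}(s)$ and accuracy. Otherwise take an edge $e=\{i,j\}$. By (A1) and $Y_{jj}(s)\ge y_e(s)$, we have $y_e(s)\ge\kappa^2Y_{ii}(s)$. Since $Y(s)\succeq y_e(s)b_eb_e^T$,
$$\Sigma_{i|j}\le b_e^T\Sigma b_e\le1/y_e(s).$$
The first move minimizes $\hat\Sigma_{i|j'}$ over $j'$, so the claim follows from (11) with $M=\partial i$ and $F=\emptyset$.

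The number of moves is therefore at most
$$1+70\kappa^{-2}\left(\log\frac{1.21}{\kappa^2}+\frac{3\kappa^2}{64}\right)\le140\kappa^{-2}\log\frac2\kappa.\qquad∎$$

### F. Proof of Lemma 4.6

By rescaling time, assume that $s=1$. Put
$$a:=\frac\kappa{1-\kappa}\le\frac{4\kappa}3\le\frac13,\qquad\lambda:=1+2a\le\frac53,$$
and let $0<\eta\le1$. Give each node the ground admittance $z+\eta$. This is the edgeless circuit. For a pair $e$, add the edge admittance
$$y_e(z)=az+2\eta a(1+a).$$
With $C:=I+ab_eb_e^T$, we have $C^2=I+2a(1+a)b_eb_e^T$. Hence
$$Y(z)=zC+\eta C^2,\qquad\Phi(\omega)=\eta\,(\omega^2I+\eta^2C^2)^{-1}.\tag{22}$$
The edgeless circuit is the case $C=I$.

Clearly $Z$ is bounded. Since $y_e(1)\ge a(1+\eta)$, the edge has strength at least $a/(1+a)=\kappa$. For each eigenvalue $\mu\in\{1,\lambda\}$ of $C$,
$$\frac\eta{\omega^2+\eta^2\mu^2}\le\frac1{\eta\mu^2}\le\frac{1+1/\eta}{\mu+\eta\mu^2}.$$
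So (A2) holds in flat form whenever $Q\ge1+1/\eta$.

We will use the same sensor PSD at every node. By (22), the component of the record along $b_e/\sqrt2$ is then independent of the orthogonal components, whose law is the same under $\mathbb P_0$ and $\mathbb P_e$. Along $b_e/\sqrt2$, the voltage is the stationary Ornstein–Uhlenbeck process
$$dx=-\eta\mu x\,dt+\sqrt\eta\,dw,$$
where $w$ is a Brownian motion. Its variance is $1/(2\mu)$, with $\mu=1$ under $\mathbb P_0$ and $\mu=\lambda$ under $\mathbb P_e$.

*First family.* Take $\eta=1/(Q-1)\le2/Q$ and noiseless sensors. The diffusion coefficient is the same under both laws. Adding the divergence of the initial values to that given by Girsanov's formula,
$$D(\mathbb P_e\|\mathbb P_0)=\frac12\left(\frac1\lambda-1+\log\lambda\right)+\frac{(\lambda-1)^2\eta T}{4\lambda}\le a^2(1+\eta T).$$
This gives (12).

*Second family.* Take $\eta=1$ and $\Psi_i\equiv\nu/4$. Assumption (A3) holds because $Y_{ii}(1)<4$. Let $R_\mu$ be the covariance operator on $L^2[0,T]$ of the PSD $1/(\omega^2+\mu^2)$, so that $\lambda^{-2}R_1\preceq R_\lambda\preceq R_1$. The eigenvalues $\sigma_k$ of
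$$(\nu/4+R_1)^{-1/2}(\nu/4+R_\lambda)(\nu/4+R_1)^{-1/2}$$
thus lie in $[\lambda^{-2},1]$. On this interval, $\sigma-1-\log\sigma\le\lambda^2(1-\sigma)^2/2$. The formula for the divergence between Gaussian measures gives
$$D(\mathbb P_e\|\mathbb P_0)=\frac12\sum_k(\sigma_k-1-\log\sigma_k)\le\frac{4\lambda^2}{\nu^2}\|R_1-R_\lambda\|_{\rm HS}^2.$$
By Plancherel's theorem,
$$\|R_1-R_\lambda\|_{\rm HS}^2\le\frac T{2\pi}\int_{\mathbb R}\frac{(\lambda^2-1)^2}{(1+\omega^2)^4}d\omega=\frac5{32}(\lambda^2-1)^2T.$$
Since $\lambda\le5/3$ and $\lambda^2-1\le64\kappa/9$, we obtain (13). ∎

### G. Proofs of Theorem 4.1, Proposition 3.3 and Theorem 4.2

*Proof of Theorem 4.1.* Part (a) follows from Lemmas 4.3–4.5 with $\theta=0$ and any $c_1\ge4\cdot10^9$.

For part (b), fix either family of Lemma 4.6 and an estimator with error probability at most $\delta$. Let $\mathcal A_e$ be the event that its output has $e$ as its only edge. These $\binom p2\ge p/2$ events are disjoint, and each is an error under $\mathbb P_0$. Some $e$ therefore has $\mathbb P_0(\mathcal A_e)\le2\delta/p$, while $\mathbb P_e(\mathcal A_e)\ge3/4$. By data processing and $\Lambda\ge3\log2$,
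$$D(\mathbb P_e\|\mathbb P_0)\ge\frac34\log\frac p{2\delta}-\log2\ge\frac\Lambda6.$$
In (12), $16\kappa^2/9\le1/9\le\Lambda/12$. The first family thus gives $43\,sT\ge Q\Lambda/\kappa^2$. The second gives $528\,sT\ge\nu^2\Lambda/\kappa^2$, which is trivial when $\nu=0$. Adding the two inequalities proves (7). ∎

*Proof of Proposition 3.3.* A move needs one matrix inversion and at most $p$ partial correlations, at total cost $O(p(|S|+1)^2)$. When $\hat\Sigma$ is accurate, Lemma 4.5 bounds both $|S|$ and the number of moves. Summing over the $p$ nodes gives the result. ∎

*Proof of Theorem 4.2.* Lemmas 4.4 and 4.5 use the data only through (9). For each upper bound it suffices to verify that inequality.

(a) The sequence $\bar u(k/s)$ has PSD $s\sum_{l\in\mathbb Z}\psi(s(\vartheta+2\pi l))$ for $\vartheta\in[-\pi,\pi]$. Under the flat form of (A2), the circuit and sensor parts of the PSD of $v^T\tilde X$ are at most $2Q$ and $2\nu$. Poisson summation gives
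$$\sum_{l\in\mathbb Z}\frac2{1+(\vartheta+2\pi l)^2}=\sum_{k\in\mathbb Z}e^{-|k|}e^{\iota k\vartheta}\le\coth\tfrac12<\tfrac52.$$
The two parts of the sampled PSD are therefore at most $5Q$ and $5\nu$. Also $\sum_{k\ge1}e^{-2k}<1/2$. Appendix C now applies with sums in place of time integrals, and with $(s,T,K)$ replaced by $(1,N,5K/4)$. It gives (9) with $n=N/(500K)$. The lower bound follows from Theorem 4.1(b), because the samples are functions of the record on $[0,N/s]$.

(b) Put $u^\pm:=v^T(U^a\pm U^b)/2$. Then
$$v^T\hat\Sigma v=\frac1T\int_0^T\big[(u^+)^2-(u^-)^2\big]dt.$$
The sensor parts of $u^+$ and $u^-$ have the same law, and $u^-$ has no circuit part. Their stationary versions both satisfy (15), and their variances differ by $m_X$. Applying (16) to each gives (9).

(c) The first statement is covered by Lemmas 4.3–4.5. For the second, compare two resistive circuits with noiseless sensors. In the first, each node has a unit conductance to ground at temperature $1$ and there are no edges, so $\Phi=I$. The second has in addition one edge $e$ of conductance $a=\kappa/(1-\kappa)$, at temperature $2(1+a)=2/(1-\kappa)$. Its admittance matrix is $C=I+ab_eb_e^T$, and its current PSD is $I+2a(1+a)b_eb_e^T=C^2$. Hence again $\Phi=C^{-1}C^2C^{-1}=I$. Both circuits satisfy (A1)–(A3), and their voltages have the same law although their graphs differ. ∎
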